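# A short extremal proof of solution recovery for pump scheduling in a class of branched water networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonvin et al. (2017) study a convex relaxation of pump scheduling in branched networks with one pumping station and a valve before each tank. Their main result converts a relaxed solution into a feasible one with the same pump statuses, at a cost difference controlled by the spread of the slopes of the power functions. This note proves it by a single extremal argument: raise the heads as far as the relaxation allows. For identical pumps, the statement is obtained as published. For different pumps, the published statement is false without a condition that its proof uses implicitly: the station flow must lie in the joint operating range of the active pumps. The result is proved under this condition, which is necessary and sufficient for a conversion that preserves the pump statuses and station flows.

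**Keywords:** pump scheduling, branched water networks, convex relaxation, extremal argument

## 1. Introduction

Pump scheduling models contain non-convex equations that link flows to hydraulic heads. Bonvin, Demassey, Le Pape, Maïzi, Mazauric and Samperio [1] replace these equations by inequalities, for networks in which parallel pumps feed a tree of pipes ending at tanks with valves. Their method rests on a recovery theorem, stated as Proposition 1 for identical pumps and as Proposition 2 for arbitrary pumps.

Their proof builds the recovered solution in five stages:

1. It averages the flows within each class of identical pumps, and uses concavity to control the head.
2. It solves a nonlinear system to balance the classes.
3. It shows that the station head has not decreased.
4. It recomputes the other heads and carries this comparison to the valves by induction.
5. It bounds the cost by separating the classes that gain flow from those that lose flow.

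The proof given here maximizes the sum of the heads *within the relaxed feasible set*. Slack in a pipe would let a junction head rise, and unequal pump heads would let the station head rise. A maximizer therefore satisfies the original equations. The argument needs no pump classes, concavity, system of equations, comparison of old and new heads, or induction. The valves need no final check, because their constraints hold throughout. The only outside fact used is that a continuous function attains its maximum on a nonempty compact set.

One correction to the statement is unavoidable. The system in stage 2 may have no solution within the flow limits of the pumps, and Proposition 2 of [1] is false as printed (Section 5). It is proved here under an operating range condition, called (R), which holds exactly when the conversion of [1] yields a feasible solution. Hence no valid case of that conversion is lost. For identical pumps, (R) holds automatically.

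Section 2 discusses earlier work and Section 3 recalls the model. Section 4 contains the entire proof. Section 5 shows why (R) cannot be removed, and Section 6 concludes.

## 2. Literature review

The closest work is [1], which supplies the model, the statement, and the idea of keeping the pipe flows and tank levels fixed. I know of no other proof of its two propositions. Its authors credit Gleixner et al. [2] with the observation that a valve can absorb the slack in a relaxed pipe equation.

Related exactness results concern other models. Fooladivanda and Taylor [3] and Fooladivanda et al. [4] give sufficient conditions for exact cone relaxations with variable-speed pumps. Singh and Kekatos [5] treat scheduling with constant pump gains, and obtain feasibility under sufficient conditions by adding a penalty on the heads. In [6] they use a similar objective to solve the flow equations.

The two ingredients used below are standard. An auxiliary objective that forces relaxed inequalities to be tight appears in [5, 6], and the corresponding perturbation argument is familiar from power networks [7]. Equalizing monotone functions by maximizing their minimum is a basic device of equitable resource allocation [8]. The contribution of this note is to show that one maximization handles both the pipes and the parallel pumps of [1].

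## 3. MINLP for Pump Scheduling

### 3.1. Notation and variables

A finite set $K$ of parallel pumps connects a reservoir to the root $s$ of a finite directed tree $(J,L)$, whose arcs point away from $s$. The leaves $J_T$ are tanks, and the other nodes besides $s$ are the junctions $J_J$. Arcs entering tanks are valves ($L_V$), and arcs entering junctions are pipes ($L_P$).

For each period $t\in\{1,\dots,T\}$, the variables are the pump statuses $x_{kt}\in\{0,1\}$, the flows $q_{lt}\ge0$ for $l\in K\cup L$, and the heads $h_{jt}\ge0$ for $j\in J$. As in [1], the reservoir head is taken as $0$. Let $K_t=\{k: x_{kt}=1\}$ be the set of active pumps.

### 3.2. Potential-flow coupling

At flow $q$, pipe $ij$ loses head $\Phi_{ij}(q)$. Pump $k$ delivers head $\Psi_k(q)$ for $0\le Q_k^{\min}\le q\le Q_k^{\max}$. In [1] these curves are quadratic, with $\Psi_k(q)=A_k-B_kq^2$ and $B_k>0$. Here $\Phi_{ij}$ may be arbitrary, and $\Psi_k$ need only be continuous and strictly decreasing.

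Pump $k$ consumes power $P_k^0x_{kt}+P_kq_{kt}$. Set $P^+=\max_k P_k$ and $P^-=\min_k P_k$.

### 3.3. Mathematical model

Given tariffs $C_t$, demands $D_{jt}$ and tank cross-sections $S_j>0$, the mixed-integer nonlinear program $(\mathcal P)$ is

$$
\begin{aligned}
\min\quad & z=\sum_t\sum_{k\in K}C_t\,(P_k^0x_{kt}+P_kq_{kt}) && &&(1)\\
\text{s.t.}\quad & \sum_{ij\in L\cup K}q_{ijt}=\sum_{ji\in L}q_{jit} && \forall t,\ j\in\{s\}\cup J_J &&(2)\\
& \sum_{ij\in L}q_{ijt}=S_j(h_{jt}-h_{j(t-1)})+D_{jt} && \forall t,\ j\in J_T &&(3)\\
& h_{j0}=H_j^0 && \forall j\in J_T &&(4)\\
& H_j^{\min}\le h_{jt}\le H_j^{\max} && \forall t,\ j\in J_T &&(5)\\
& h_{it}-h_{jt}\ge0 && \forall t,\ ij\in L_V &&(6)\\
& Q_k^{\min}x_{kt}\le q_{kt}\le Q_k^{\max}x_{kt} && \forall t,\ k\in K &&(7)\\
& h_{st}=\Psi_k(q_{kt}) && \forall t,\ k\in K_t &&(8)\\
& h_{it}-h_{jt}=\Phi_{ij}(q_{ijt}) && \forall t,\ ij\in L_P. &&(9)
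\end{aligned}
$$

The relaxation $(\mathcal P')$ replaces (8) and (9) by

$$h_{st}\le\Psi_k(q_{kt})\qquad\forall t,\ k\in K_t, \tag{8'}$$

$$h_{it}-h_{jt}\ge\Phi_{ij}(q_{ijt})\qquad\forall t,\ ij\in L_P. \tag{9'}$$

## 4. Towards a feasible solution

Let $(x,q',h')$ be feasible for $(\mathcal P')$, with cost $z'$ and *station flows* $Q_t=\sum_k q'_{kt}$. Call a vector $(a_k)_{k\in K_t}$ *balanced* if $Q_k^{\min}\le a_k\le Q_k^{\max}$ for each $k$ and the heads $\Psi_k(a_k)$ are all equal. These are the flows at which the active pumps can run together. The operating range condition is:

> **(R)** For each $t$ with $K_t\ne\emptyset$, there are balanced vectors $a$ and $b$ such that $\sum_k a_k\le Q_t\le\sum_k b_k$.

The next two statements are numbered as in [1] and share one proof.

**Proposition 1.** *If all pumps are identical, every feasible solution $(x,q',h')$ of $(\mathcal P')$ has the same cost as some feasible solution $(x,q,h)$ of $(\mathcal P)$.*

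**Proposition 2.** *Let the pumps be arbitrary, and let $(x,q',h')$ be feasible for $(\mathcal P')$. Then $(\mathcal P)$ has a feasible solution $(x,q,h)$ with the same station flows if and only if (R) holds. The cost $z$ of such a solution satisfies*

$$|z-z'|\le(P^+-P^-)\sum_t|C_t|\,Q_t. \tag{10}$$

*Proof:* For identical pumps, $P^+=P^-$, and (7) gives (R) with $a=Q^{\min}$ and $b=Q^{\max}$. It thus suffices to prove Proposition 2. If the solution exists, its pump flows serve as both $a$ and $b$ in (R). Conversely, assume (R).

*Maximize the heads.* Fix a period $t$ and omit it from the variables. Call the junctions *free*, and also $s$ if $K_t\neq\emptyset$. Starting from the relaxed solution, let only the active pump flows and the heads of the free nodes vary. These variables occur in no constraint of another period, so the periods can be treated separately.

Their feasible values in $(\mathcal P')$ form a nonempty closed set. This set is bounded, by $h\ge0$, (7), (8') and (9') summed along the paths from $s$. Choose a point of it that maximizes the sum of the heads. Raising the head of a free node can violate only the constraints (8') or (9') of the arcs entering that node. Hence:

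> $(*)$ At any maximizer, each free node is entered by a pipe or an active pump whose inequality (9') or (8') is tight.

*Pipes.* Each pipe is the only arc entering its junction, so $(*)$ gives (9).

*Pumps.* Let $K_t\neq\emptyset$, since (8) is otherwise void. By $(*)$, constraint (8) holds if the heads $\Psi_k(q_k)$, $k\in K_t$, are all equal. Suppose they are not. Move a small amount of flow from every active pump of lowest head to one of highest head. The total flow is unchanged, the lowest pump heads increase, and the others stay strictly above $h_s$ by continuity. No node head has changed, so we obtain a maximizer contradicting $(*)$, provided that the move respects (7).

To check this, note that the vector $(q_k)_{k\in K_t}$ is not balanced, so it differs from $a$. Its total is at least that of $a$, so $q_l>a_l$ for some $l$. For every pump $k$ of lowest head,

$$\Psi_k(q_k)\le\Psi_l(q_l)<\Psi_l(a_l)=\Psi_k(a_k),$$

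whence $q_k>a_k\ge Q_k^{\min}$. Using $b$ and reversing the inequalities gives $q_k<b_k\le Q_k^{\max}$ for a pump of highest head. A small enough move therefore respects (7), and (8) follows.

*Cost.* The terms $P_k^0x_{kt}$ are unchanged. Both $\sum_kP_kq_{kt}$ and $\sum_kP_kq'_{kt}$ lie in $[P^-Q_t,\,P^+Q_t]$, which gives (10). ■

## 5. Validating the statement

This section compares Proposition 2 with the published version. Nothing in it is needed for the proof above.

*Can (R) be omitted?* No. Take one pipe $si$ with $\Phi(q)=q^2/4$, followed by a valve $ij$. The tank $j$ has $S_j=1$, $H_j^0=H_j^{\min}=1$, $H_j^{\max}=2$, and demand $2$ in every period. Take two pumps, each with flow limits $[1/2,\,3/2]$, and

$$\Psi_1(q)=10-q^2,\qquad \Psi_2(q)=5-q^2 .$$

Running both pumps at flow $1$ in every period, with $h'_s=2$ and $h'_i=h'_j=1$, is feasible for $(\mathcal P')$.

In $(\mathcal P)$, constraints (2)–(5) force a station flow of at least $2$ in the first period, so both pumps must run. Within the flow limits, $\Psi_1\ge31/4$ and $\Psi_2\le19/4$, so (8) cannot hold. Thus $(\mathcal P)$ has no feasible solution at all, contrary to Proposition 2 of [1].

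The proof in [1] infers that its balancing system is solvable because the pump curves are bijective on $q\ge0$. Their images may differ, however. Here the system is $q_1+q_2=2$, $10-q_1^2=5-q_2^2$, and its only solution is $(9/4,\,-1/4)$.

*For which stations does the unconditional statement hold?* Call $[\Psi_k(Q_k^{\max}),\Psi_k(Q_k^{\min})]$ the *head range* of pump $k$.

**Proposition 3.** *Consider a station whose pump heads are positive within the flow limits. If all its pumps have the same head range, every feasible solution of $(\mathcal P')$ satisfies (R). Otherwise, on some network fed by this station, $(\mathcal P')$ has a feasible solution whose statuses $x$ occur in no feasible solution of $(\mathcal P)$.*

*Proof:* In the first case, take $a=Q^{\min}$ and $b=Q^{\max}$.

In the second case, two pumps, say $1$ and $2$, satisfy $\Psi_1(e_1)\ne\Psi_2(e_2)$ for $e=Q^{\max}$ or for $e=Q^{\min}$. Use the one-tank layout above with constant demand $D=e_1+e_2$. Choose $H_j^0>0$ and $\Phi$ so small that $H_j^0+\Phi(D)\le\min_{k=1,2}\Psi_k(e_k)$. Run only these two pumps, at flows $e_1$ and $e_2$, with $h'_i=h'_j=H_j^0$ and $h'_s=H_j^0+\Phi(D)$. This is feasible for $(\mathcal P')$ whenever $H_j^{\min}\le H_j^0\le H_j^{\max}$.

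If $e=Q^{\max}$, set $H_j^{\min}=H_j^0$, which forces the first station flow to be at least $D$. If $e=Q^{\min}$, set $H_j^{\max}=H_j^0$, which forces it to be at most $D$. In either case, with the same statuses, (7) forces the first-period pump flows to be $e_1$ and $e_2$. This violates (8). ■

*Is (R) easy to check?* Set $\alpha=\min_{k\in K_t}\Psi_k(Q_k^{\min})$ and $\beta=\max_{k\in K_t}\Psi_k(Q_k^{\max})$. The balanced vectors are $(\Psi_k^{-1}(H))_{k\in K_t}$ for $\beta\le H\le\alpha$, and their totals decrease with $H$. At period $t$, condition (R) therefore reads

$$\beta\le\alpha\qquad\text{and}\qquad\sum_{k\in K_t}\Psi_k^{-1}(\alpha)\le Q_t\le\sum_{k\in K_t}\Psi_k^{-1}(\beta).$$

These bounds depend only on the set of active pumps. Every feasible solution of $(\mathcal P)$ satisfies (R), so adding (R) to $(\mathcal P')$ still gives a relaxation. By Proposition 2, this strengthened relaxation has the same optimal value as $(\mathcal P)$ when all slopes $P_k$ are equal.

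*Are the solution and the constant of [1] recovered?* Yes. Two distinct balanced vectors have different heads, so one exceeds the other in every coordinate. A balanced vector is thus determined by its total, and the pump flows of Section 4 agree with those of [1] whenever the latter are feasible.

The proof in [1] yields a finer constant than $Q_t$, which also follows directly. For each class $\mathcal C$ of identical pumps, with slope $P_{\mathcal C}$, put $\delta_{\mathcal Ct}=\sum_{k\in\mathcal C}(q_{kt}-q'_{kt})$. These numbers sum to zero over the classes, so

$$\Big|\sum_{\mathcal C}P_{\mathcal C}\delta_{\mathcal Ct}\Big|
=\Big|\sum_{\mathcal C}\Big(P_{\mathcal C}-\frac{P^++P^-}{2}\Big)\delta_{\mathcal Ct}\Big|
\le\frac{P^+-P^-}{2}\sum_{\mathcal C}|\delta_{\mathcal Ct}| .$$

Hence $Q_t$ in (10) can be replaced by $\frac12\sum_{\mathcal C}|\delta_{\mathcal Ct}|=\sum_{\mathcal C}\max(\delta_{\mathcal Ct},0)$, which is the constant of [1].

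## 6. Conclusion and Future Works

Maximizing the heads turns a relaxed schedule into a feasible one whenever its station flows lie in the operating ranges of the active pumps. This is automatic for identical pumps, and necessary for any conversion that keeps the statuses and station flows. The cost bound follows from conservation of flow at the station.

The proof relies on each junction having a single entering pipe. When several pipes enter a junction, $(*)$ makes only one of them tight, so looped networks would require a further argument.
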